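# How accurately can a conditional quantile be scored under the LTRC model?

Claude

*Autonomous unpublished manuscript*

**Abstract**

With complete data, the pinball loss ranks quantile forecasts correctly. We ask whether any loss does so for left-truncated and right-censored (LTRC) data, when the truncation and censoring times have unknown laws and are independent of each other and of the covariate–response pair. We allow every bounded loss computed from $m$ observations, including losses with estimated weights. None of them has the $p$-quantile as its unique risk minimizer in every model. We then find the exact exponential rate of the smallest worst-case error in the quantile level. Over all continuous models whose at-risk probability is at least $\tau\in(0,1-p)$ on the forecast range, this error is
$$\Big(\frac{1-\sqrt\tau}{1+\sqrt\tau}\Big)^{m+o(m)}.$$
An explicit loss attains the rate for arbitrary covariates, functional ones included. Censoring alone forces the rate, and so does truncation alone when the lower endpoint of the response is unknown.

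**Key Words:** Chebyshev polynomial, Conditional quantile, Elicitability, LTRC model, Pinball loss.

**Mathematical Subject Classification:** 62N01, 62G08, 41A10.

## 1. Introduction

Let $Y$ be a real response and $X$ a covariate in a semi-metric space $\Im$. The conditional quantile $Q_p(x)=\inf\{y:F(y|x)\ge p\}$ minimizes the expectation of the pinball loss
$$\rho_p(Y-q(X)),\qquad \rho_p(u)=u(p-\mathbf 1_{\{u<0\}}).$$
This is why the loss is used to compare forecasts and to select bandwidths.

Chemerik and Guessoum (2025) estimate $Q_p$ from LTRC data by a kernel method whose weights correct for truncation and censoring. In their application, however, the bandwidths are chosen by the *unweighted* pinball loss of the uncensored observations. That criterion targets the quantile of a different distribution (see Section 6). Could another criterion, computed from the validation data alone, target the right one?

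For complete data, the theory of such losses is surveyed by Gneiting (2011). Casalaina-Martin et al. (2017) showed that more functionals can be scored when a loss may use several observations at once.

Under censoring, Powell (1986) scores quantiles exactly when every censoring time is observed. Jonkers et al. (2026) obtain a censored pinball loss by passing the forecast through the censoring mechanism. Other criteria use weights that depend on the unknown censoring or lifetime law (Gerds and Schumacher, 2006; Yanagisawa, 2023). Rindt et al. (2022) showed that several usual criteria are improper, whereas the censored likelihood is proper for the *whole distribution*; see also Dawid and Musio (2014). These works study particular scores. We know of no lower bound that covers all losses for a quantile, under either censoring or truncation.

We give such a bound for all bounded losses of $m$ observations, and a loss that attains its exponential rate. The setting is the independent LTRC model with at-risk probability at least $\tau<1-p$ and no smoothness constraint.

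The lower bound does not follow from a bound on the bias of estimators. A ratio of two expectations, for instance, can be scored exactly although it generally has no unbiased estimator. We must therefore work with the *sign* of an expectation only.

The use of polynomial degree to constrain signs goes back to Minsky and Papert (1969). Chebyshev polynomials were used for bias reduction by Wu and Yang (2019), among others. Summing a series through a conformal map is classical (see Niethammer and Varga, 1983), and our use of Ramsey's theorem is in the spirit of Brunel and Sucheston (1974). The new step is to extrapolate from admissible models to one in which extra hazard is hidden where the at-risk probability is zero.

Section 2 describes the model, Section 3 constructs the loss, and Section 4 states the results. Sections 5 and 6 give a numerical illustration and return to the bandwidth criterion. Section 7 contains the proofs, which rely on the lemmas in the appendix.

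## 2. LTRC model and losses

Let $Y$, $T$ and $C$ be the nonnegative lifetime, truncation time and censoring time, with distribution functions $F$, $L$ and $G$. We allow $T=0$ and $C=\infty$. Put $Z=\min(Y,C)$ and $\delta=\mathbf 1_{\{Y\le C\}}$, and let $a_V$ be the lower endpoint of the law of $Z$.

The vector $O=(X,Z,T,\delta)$ is recorded only if $Z\ge T$, an event of probability $\theta$. We write $\mathbb P,\mathbb E$ for the population and $\mathbf P,\mathbf E$ for i.i.d. recorded observations $O_1,O_2,\dots$. Set
$$\overline F=1-F,\qquad \Lambda=-\log\overline F,\qquad \lambda=-\log(1-p),$$
$$r(t)=\mathbf P(T\le t\le Z),\qquad V_1(t)=\mathbf P(Z\le t,\ \delta=1).$$
Under Assumption A1 below, for bounded $\varphi$,
$$\mathbf E[\delta\,\varphi(X,Z)]=\theta^{-1}\mathbb E[\varphi(X,Y)L(Y)\overline G(Y)],\tag{1}$$
$$\mathbf E[\varphi(X)\mathbf 1_{\{T\le t\le Z\}}]=\theta^{-1}L(t)\overline G(t)\,\mathbb E[\varphi(X)\overline F(t|X)].\tag{2}$$
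In particular, $r=\theta^{-1}L\overline G\,\overline F$ and $dV_1=r\,d\Lambda$.

Fix $b>0$. A *forecast* is a measurable map $q:\Im\to[0,b]$. A *loss of order $m$* assigns to each forecast a bounded measurable function $S(q;O_1,\dots,O_m)$ that does not depend on the unknown model. Its risk is $R(q)=\mathbf E\,S(q;O_1,\dots,O_m)$.

**Definition 2.1.** Let $\varepsilon>0$ and let $\mathcal N$ be a class of models.

(i) A loss is *$\varepsilon$-calibrated* on $\mathcal N$ if, in each model of $\mathcal N$, we have $R(q)<R(q')$ for all forecasts $q,q'$ with values in $[a_V,b]$ such that $\mathbb P(q(X)\ne q'(X))>0$ and
$$q'(x)<q(x)\ \Rightarrow\ F(q(x)|x)\le p-\varepsilon,\qquad q'(x)>q(x)\ \Rightarrow\ F(q(x)|x)\ge p+\varepsilon .$$

(ii) It is *$\varepsilon$-proper* on $\mathcal N$ if, in each model of $\mathcal N$, we have $R(q)<R(q')$ for all constants $q,q'\in[0,b]$ with $F(q)=p$ and $|F(q')-p|\ge\varepsilon$.

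We denote by $\varepsilon_m(\mathcal N)$ the infimum of the $\varepsilon$ for which a loss of order $m$ satisfies (i), and by $\varepsilon_m^0(\mathcal N)$ the same infimum for (ii).

Property (i) says that a forecast whose level is wrong by at least $\varepsilon$ is penalized for moving further away. Property (ii) says that the true marginal quantile beats every constant whose level is wrong by at least $\varepsilon$. With complete data, the pinball loss has both properties for every $\varepsilon>0$.

**Remark 2.1.** Only differences of losses matter, so $\rho_p(Z-q)$ can be replaced by the bounded function $\rho_p(Z-q)-\rho_p(Z)$. The definition therefore covers the pinball loss weighted by the product-limit estimator of Tsai et al. (1987), computed on a validation sample of size $m$.

## 3. Construction of the loss

For $\tau\in(0,1)$, put
$$\gamma=\gamma(\tau)=\frac{1-\sqrt\tau}{1+\sqrt\tau},\qquad \zeta(z)=\frac{4z}{(1-\tau)(1+z)^2}.$$
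Then $\zeta(0)=0$ and $\zeta(\gamma)=1$. The ideal weight $\theta/(L\overline G)=\overline F/r$ is the value at $\zeta=1$ of
$$W_t(\zeta)=\frac1{r_\zeta(t)}\exp\Big(-\int_0^t\frac{\zeta\,dV_1}{r_\zeta}\Big),\qquad r_\zeta=1-\zeta(1-r).\tag{3}$$
The coefficient of $\zeta^j$ in (3) is
$$a_j(t)=\sum_{k=0}^j\frac{(-1)^k}{k!}\sum_{\substack{j_0\ge0,\ j_1,\dots,j_k\ge1\\ j_0+\dots+j_k=j}}(1-r(t))^{j_0}\prod_{l=1}^k\int_0^t(1-r)^{j_l-1}dV_1 .$$

Each factor here is a probability. The first is the probability that none of $j_0$ observations is at risk at $t$. The $l$-th integral is the probability that one observation is uncensored with $Z\le t$ and that none of $j_l-1$ others is at risk at this $Z$.

For $j<m$, replace these factors by the corresponding indicators, computed on disjoint blocks of $O_2,\dots,O_m$. This gives a bounded unbiased estimator $\hat a_j(t)$. Let $\alpha_{m,j}$ be the value at $z=\gamma$ of the Taylor polynomial of degree $m-1$ of $\zeta(z)^j$ at the origin, and set
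$$\hat w(t)=\sum_{j=0}^{m-1}\alpha_{m,j}\,\hat a_j(t).$$
Our loss is
$$S_m(q)=\int_0^{q(X_1)}\Big\{(1-p)\,\delta_1\mathbf 1_{\{Z_1\le t\}}\hat w(Z_1)-p\,\mathbf 1_{\{T_1\le t\le Z_1\}}\hat w(t)\Big\}\,dt.\tag{4}$$

## 4. Assumptions and main results

The numbers $p$, $b$ and $\tau$ are fixed and known. The positive constants $c,c_1,c_2$ depend only on $p$ and $\tau$.

**A1.** $(X,Y)$, $T$ and $C$ are mutually independent, $\theta>0$, and $F(\cdot|x)$ and $G$ are continuous.

**A2.** $a_V<b$ and $r(t)\ge\tau$ for all $t\in[a_V,b]$.

**A3.** $0<\tau<1-p$.

Let $\mathcal M$ be the class of models satisfying A1 and A2. Among its members with $Y$ independent of $X$, let $\mathcal M_C$ consist of those with $T=0$, and $\mathcal M_T$ of those with $C=\infty$.

**Comments on the assumptions.** Assumption A1 gives (1), the identity on which the estimator of Chemerik and Guessoum (2025) rests. Assumption A2 is the lower bound on the at-risk probability used in the proof of their Lemma 9.1. Assumption A3 ensures that $\mathcal M$ contains complete-data models with $F(b)>p$. No condition on small balls or on smoothness is imposed.

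**Proposition 4.1.** *Under A3, there is a two-parameter family in $\mathcal M_C$, with smooth positive densities on $[a_V,b]$, on which no loss of any order always has the $p$-quantile as its unique minimizer among constant forecasts.*

**Theorem 4.1.** *Under A3, for $\mathcal N\in\{\mathcal M,\mathcal M_C,\mathcal M_T\}$ and all $m\ge1$,*
$$c_1m^{-3}\gamma^m\ \le\ \varepsilon_m(\mathcal N)\ \le\ \xi_m:=\gamma^m\exp(c_2m^{2/3}).$$
*Hence $\varepsilon_m(\mathcal N)^{1/m}\to\gamma$. The upper bound is achieved by (4). In each model of $\mathcal M$, and for forecasts with values in $[a_V,b]$, the risk of (4) satisfies*
$$\Big|R(q')-R(q)-\mathbb E\big[\rho_p(Y-q'(X))-\rho_p(Y-q(X))\big]\Big|\le\xi_m\,\mathbb E|q'(X)-q(X)|.\tag{5}$$

**Theorem 4.2.** *Under A3, for the same three classes and all $m\ge2$,*
$$c_1m^{-3}\gamma^m\ \le\ \varepsilon_m^0(\mathcal N)\ \le\ 4\tau^{-2}\gamma^{m-1}.$$

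**Corollary 4.1.** *Let $0<\tau<1$ and $0<t<b$. On each of the three classes, the smallest worst-case absolute bias of a bounded estimator of $F(t)$ from $m$ observations is $\gamma^{m+o(m)}$.*

**Remark 4.1.** The lower bounds hold even if the loss only has to compare two constant forecasts $0<q<q'\le b$ fixed in advance. They use models whose densities have no common bound. For uniformly smooth classes we claim only Proposition 4.1.

The bound on $\mathcal M_T$ also uses the fact that $a_V$ is unknown. Without censoring, if a point $a\le a_V$ with $L(a)>0$ is known, the pinball loss restricted to $\{T\le a\}$ is exact.

## 5. Numerical illustration

Under censoring alone, the classical bound on the bias of the Kaplan–Meier estimator is $(1-\tau)^m$ (Fleming and Harrington, 1991, Section 3.2). The optimal base is smaller, since $\gamma=(1-\tau)/(1+\sqrt\tau)^2$. For small $\tau$, the exponents are about $m\tau$ and $2m\sqrt\tau$ respectively.

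**Table 1:** Additional observations needed, asymptotically, to divide the error by ten.

| $\tau$ | $\gamma$ | at rate $\gamma^m$ | at rate $(1-\tau)^m$ |
|---|---|---|---|
| 0.25 | 1/3 | 2.1 | 8.0 |
| 0.04 | 2/3 | 5.7 | 56.4 |
| 0.01 | 9/11 | 11.5 | 229.1 |

These figures concern expectations. We make no claim about the variance of (4), which may be large.

## 6. Application to the bandwidth criterion

The criterion of Chemerik and Guessoum (2025, Section 6) uses the loss $\delta\rho_p(Z-q(X))$, which has order one. By (1), its risk is minimized by the $p$-quantile of the law proportional to $L(y)\overline G(y)F(dy|x)$.

Suppose, for example, that $Y$ and $C$ are exponential, $Y$ is independent of $X$, $T=0$, and the censoring proportion is $CR$. The minimizer then has true level $1-(1-p)^{1-CR}$.

**Table 2:** Level targeted by the unweighted criterion in the exponential example.

| $CR$ | $p=0.25$ | $p=0.5$ | $p=0.75$ |
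|---|---|---|---|
| 22% | 0.201 | 0.418 | 0.661 |
| 30% | 0.182 | 0.384 | 0.621 |
| 50% | 0.134 | 0.293 | 0.500 |

For forecasts built independently of the validation sample, Theorem 4.1 shows that no bounded loss removes this error on all of $\mathcal M$. Inequality (5) shows that the error can be made exponentially small, whatever the dimension of the covariate.

## 7. Proofs of the main results

**Proof of Proposition 4.1.** For $t\ge a$, let
$$r_s(t)=(1-s)e^{-\alpha(t-a)}+se^{-2\alpha(t-a)}.$$
By A3 we can choose $0<a<q<b$, $\alpha>0$ and $s_0\in(0,1)$ so that $\tau<r_s(b)<r_s(q)<1-p$ for $0\le s\le s_0$.

For $0<\pi<1$, take $T=0$, $\overline F=r_s^{\pi}$ and $\overline G=r_s^{1-\pi}$, a model of Koziol and Green (1976). Then $Z$ has survival function $r_s$, and $\delta$ is an independent Bernoulli$(\pi)$ variable. Hence, for a loss of order $m$,
$$\Phi_t(s,\pi)=R(t)-R(q)$$
is a polynomial of degree at most $m$ in each variable.

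For $t\in[q,b]$, the $p$-quantile equals $t$ when $\pi=\pi(s,t):=\lambda/\log(1/r_s(t))$. Suppose that it is always the unique minimizer. For $t>q$, the function $\Phi_t(s,\cdot)$ is then positive at $\pi(s,q)$ and negative at $\pi(s,t)$, so it vanishes between them.

Normalize the coefficient vector of $\Phi_t$ to have norm one, and let $t\downarrow q$ along a sequence on which it converges. The limit is a nonzero polynomial $\Phi$ with $\Phi(s,\pi(s,q))=0$ on $[0,s_0]$. Since $r_s(q)$ is a nonconstant affine function of $s$, the logarithm would be an algebraic function, which is false. ∎

**Proof of Theorem 4.1.** *Upper bound.* Let $\omega(t)=\theta^{-1}L(t)\overline G(t)\,\mathbf E\hat w(t)$. As $\hat w$ is independent of $O_1$, identities (1) and (2) give
$$R(q')-R(q)=\mathbb E\int_{q(X)}^{q'(X)}D(t,X)\,dt,$$
where
$$D(t,x)=(1-p)\int_0^t\omega(y)F(dy|x)-p\,\omega(t)\overline F(t|x).$$
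By Lemma 9.1, $|\omega-1|\le\xi_m$ on $[a_V,b]$. Since $F(a_V|X)=0$ almost surely,
$$|D(t,X)-(F(t|X)-p)|\le\xi_m,\qquad t\in[a_V,b].$$
The derivative of the conditional pinball risk is $F(t|X)-p$. This proves (5) and shows that (4) is $\varepsilon$-calibrated for every $\varepsilon>\xi_m$.

*Lower bound.* Fix $\eta_0\in(0,\min(1,\lambda)]$ with $\tau e^{2\eta_0}\le1-p$, and put
$$\eta=\eta_0/m,\qquad \chi=\eta_0/\log(1/\tau)<1.$$
Consider constants $0<q<q'\le b$ and numbers $\lambda_0,\Delta,\Delta'$ with
$$0<\Delta\le\chi\eta,\qquad \lambda\le\lambda_0\le\lambda_0+\Delta'\le\lambda+\Delta.\tag{6}$$
Say that a bounded statistic $U(O_1,\dots,O_m)$ *separates* on a class if, for the models of that class with $\Lambda(q')-\Lambda(q)=\Delta'$,
$$\Lambda(q)=\lambda_0\ \Rightarrow\ \mathbf EU>0,\qquad \Lambda(q)=\lambda_0-\Delta\ \Rightarrow\ \mathbf EU<0.\tag{7}$$
Lemmas 9.4 and 9.5 show that separation on $\mathcal M_C$ or on $\mathcal M_T$ implies
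$$\Delta\ge c\,m^{-3}\gamma^m.\tag{8}$$

Now let $S$ be $\varepsilon$-calibrated. We may suppose that $\varepsilon$ is at most a small constant times $1/m$, since otherwise the bound already holds. Take
$$\lambda_0=-\log(1-p-\varepsilon),\qquad \Delta=\log\frac{1-p+\varepsilon}{1-p-\varepsilon},\qquad \Delta'=0.$$
Then $\Delta\le c\varepsilon$ and (6) holds. The two cases in (7) are $F(q)=F(q')=p+\varepsilon$ and $F(q)=F(q')=p-\varepsilon$. Thus $U=S(q';\cdot)-S(q;\cdot)$ separates, and (8) gives the result. ∎

**Proof of Theorem 4.2.** For the lower bound, repeat the preceding argument with $\lambda_0=\lambda$ and $\Delta=\Delta'=-\log(1-\varepsilon/(1-p))$. In the first case of (7), $F(q)=p$ and $F(q')=p+\varepsilon$. In the second, $F(q')=p$ and $F(q)\le p-\varepsilon$. So an $\varepsilon$-proper loss gives a separating statistic.

For the upper bound, let $\mathcal T_k$ be the Chebyshev polynomial of degree $k$, and set
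$$\Theta(u)=\mathcal T_{m-1}\Big(\frac{1+\tau-2u}{1-\tau}\Big)\Big/\mathcal T_{m-1}\Big(\frac{1+\tau}{1-\tau}\Big).$$
The denominator equals $(\gamma^{m-1}+\gamma^{1-m})/2$, so $|\Theta|\le\xi:=2\gamma^{m-1}$ on $[\tau,1]$. Since $\Theta(0)=1$, the function $A(u)=(1-\Theta(u))/u$ is a polynomial of degree $m-2$.

As in Section 3, $\widetilde\Lambda(t)=\int_0^tA(r)\,dV_1$ has a bounded unbiased estimator based on $m-1$ observations. With one more observation we obtain a loss of order $m$ whose risk at a constant $q$ is
$$R(q)=\int_0^q(\widetilde\Lambda-\lambda)\,dV_1 .$$
On $[0,b]$ we have $|\widetilde\Lambda-\Lambda|\le\xi\Lambda(b)\le\xi/\tau$ and $\tau\,d\Lambda\le dV_1\le d\Lambda$. If $\Lambda(q)=\lambda$ and $|\Lambda(q')-\lambda|=h$, it follows that
$$R(q')-R(q)\ge\tau h^2/2-\xi h/\tau .$$
This is positive when $h>2\xi/\tau^2$. Finally, $h\ge|F(q')-p|$. ∎

**Proof of Corollary 4.1.** By (1) and Lemma 9.1, the estimator $\delta_1\mathbf 1_{\{Z_1\le t\}}\hat w(Z_1)$ has bias at most $\xi_m$.

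Conversely, fix $p\in(0,1-\tau)$ and suppose that $\hat F$ has absolute bias less than $\varepsilon$ throughout the class. Then $U=\hat F-p$ satisfies (7) with $q=t$, $q'=b$ and the parameters used for Theorem 4.1. As there, $\varepsilon\ge c\,m^{-3}\gamma^m$. ∎

## 8. Conclusion

In the independent LTRC model with unknown truncation and censoring laws, no bounded loss of finitely many observations scores a quantile exactly. Under A1–A3, the smallest order of a loss that achieves tolerance $\varepsilon$ is asymptotic to
$$\frac{\log(1/\varepsilon)}{2\operatorname{artanh}\sqrt\tau}\qquad(\varepsilon\to0).$$
This number is the same under censoring alone, under truncation alone with unknown $a_V$, and under both with a functional covariate. We have not determined the subexponential factors, or the best rate when the variance of the loss is constrained.

## 9. Appendix

**Lemma 9.1.** *Under A1 and A2, $|\omega(t)-1|\le\gamma^m\exp(c_2m^{2/3})$ for all $t\in[a_V,b]$.*

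*Proof.* On $[a_V,b]$, the number $\alpha=(1-r)/(1-\tau)$ lies in $[0,1]$. Hence, for some real $\vartheta$,
$$r_{\zeta(z)}=\frac{1+(2-4\alpha)z+z^2}{(1+z)^2}=\frac{(1-e^{i\vartheta}z)(1-e^{-i\vartheta}z)}{(1+z)^2}.$$
For $|z|<1$ this gives
$$\Big|\frac1{r_{\zeta(z)}}\Big|\le\frac4{(1-|z|)^2},\qquad \Big|\frac{\zeta(z)}{r_{\zeta(z)}}\Big|\le\frac4{(1-\tau)(1-|z|)^2}.$$
Also $V_1(a_V)=0$ and $V_1(b)\le1-r(b)\le1-\tau$. Therefore $W_t(\zeta(z))=\sum_jb_j(t)z^j$ is analytic in the unit disc, with modulus at most
$$4(1-|z|)^{-2}\exp\{4(1-|z|)^{-2}\}.$$
Cauchy's estimate on the circle $|z|=1-j^{-1/3}/2$ gives $|b_j(t)|\le\exp(cj^{2/3})$ for $j\ge1$.

Since $\zeta(0)=0$, the definition of $\hat w$ gives $\mathbf E\hat w(t)=\sum_{j<m}b_j(t)\gamma^j$. The full series at $z=\gamma$ equals $W_t(1)=\theta/(L\overline G)(t)$. By subadditivity of $j\mapsto j^{2/3}$,
$$|\mathbf E\hat w(t)-W_t(1)|\le\gamma^me^{cm^{2/3}}\sum_{j\ge0}\gamma^je^{cj^{2/3}}.$$
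To conclude, divide by $W_t(1)\ge\overline F(b)\ge e^{-1/\tau}$. ∎

From now on A3 holds, and we use the notation of (6) and (7). Put $B_m=e^{2/p}\gamma^{-m}$.

**Lemma 9.2.** *Let $f$ be a real polynomial of degree at most $m$.*

*(i) If $f$ has a zero in $[0,s]\subset[0,1]$, then $|f(0)|\le2m^2s\max_{[0,1]}|f|$.*

*(ii) If $\tau\le\kappa\le\tau e^{2\eta}$, then $|f(0)|\le B_m\max_{[\kappa,1]}|f|$.*

*Proof.* We use the inequalities of Markov and Chebyshev (Rivlin, 1990, Chapter 2):
$$\max_{[0,1]}|f'|\le2m^2\max_{[0,1]}|f|,\qquad |f(0)|\le\mathcal T_m\Big(\frac{1+\kappa}{1-\kappa}\Big)\max_{[\kappa,1]}|f|.$$
The first gives (i). The factor in the second is at most $\gamma(\kappa)^{-m}$. The derivative of $-\log\gamma(\kappa)$ with respect to $\log\kappa$ is $\sqrt\kappa/(1-\kappa)$, which is at most $1/p$ for $\kappa\le1-p$. Hence $\gamma(\kappa)^{-m}\le\gamma^{-m}e^{2m\eta/p}\le B_m$. ∎

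**Lemma 9.3.** *Let $\Phi(P)=\int v\,dP^{\otimes m}$ for finite signed measures $P$, where $v$ is bounded. Let $P_1,e_1,e_2,\dots$ be probability measures, $0\le a\le1$ and $\beta>0$. There are finite sets of integers $I_1,I_2$ with $\max I_1<\min I_2$ such that the averages $\mu_j=|I_j|^{-1}\sum_{i\in I_j}e_i$ satisfy*
$$|\Phi(P_1+a(\mu_1-\mu_2))-\Phi(P_1)|\le\beta .$$

*Proof.* We may take $v$ symmetric. Then
$$\Phi(P_1+\mu)-\Phi(P_1)=\sum_{k=1}^m\binom mk\Phi_k(\mu,\dots,\mu),$$
where each $\Phi_k$ is symmetric, $k$-linear, and bounded by $\|v\|_\infty$ on probability measures.

Ramsey's theorem (Ramsey, 1930) states that a finite colouring of the $k$-subsets of an infinite set is constant on the $k$-subsets of some infinite subset. Fix $\beta'>0$, and colour $\{i_1,\dots,i_k\}$ by the value of $\Phi_k(e_{i_1},\dots,e_{i_k})$ rounded to precision $\beta'$. Apply the theorem successively for $k=1,\dots,m$. We obtain an infinite index set on which these values, for distinct indices, lie within $\beta'$ of numbers $\phi_k$ with $|\phi_k|\le\|v\|_\infty$.

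Let $I_1$ be the first $N$ elements of this set and $I_2$ the next $N$. Each $\Phi_k(\mu_{j_1},\dots,\mu_{j_k})$ is an average in which the terms with a repeated index have total weight at most $m^2/(2N)$. It is therefore within $\beta'+m^2\|v\|_\infty/N$ of $\phi_k$.

In the expansion of $\Phi_k(\mu_1-\mu_2,\dots,\mu_1-\mu_2)$, the $2^k$ signs sum to zero, so $\phi_k$ cancels. Take $\beta'$ small and $N$ large. ∎

**Lemma 9.4.** *Under (6), if a statistic $U$ separates on $\mathcal M_C$, then $\Delta\ge\chi\eta/(2m^2B_m)$.*

*Proof.* *Step 1: reduction to a small hazard.* Put $\tau_1=\tau e^{\Delta'}$ and $\ell=\log(1/\tau_1)$. Consider laws on $((0,q)\times\{0,1\})\cup\{*\}$, where $*$ stands for $Z\ge q$. Let $\mathcal P$ be the set of such laws $P$ with $P(*)=\tau_1$ whose remaining mass is atomless and has compact support in $(0,q)\times\{0,1\}$.

Let $r_P(t)$ be the mass at times at least $t$, including $*$, and put
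$$\Lambda_P=\int_0^q\frac{P(dt,1)}{r_P(t)}.$$
Define $F$ and $G$ on $(0,q)$ by the hazard measures $P(dt,1)/r_P$ and $P(dt,0)/r_P$. These add up to $-d\log r_P$. Hence, as in Tsiatis (1975),
$$P(dt,1)=\overline G\,dF,\qquad P(dt,0)=\overline F\,dG,\qquad P(*)=\overline F(q)\overline G(q).\tag{9}$$

Set $\pi=(\lambda_0-\eta)/(\ell-\eta)$. By (6), $\ell-\lambda_0\ge\eta_0$, so $\pi\ge0$ and $1-\pi\ge\chi$. Transform a draw from $P$ as follows.

- Change the label $0$ to $1$ with probability $\pi$.
- Replace $*$ by an uncensored time from a fixed atomless law that has mass $1-e^{-\Delta'}$ on $(q,q')$ and the rest on $(b,b+1)$.
- Attach $T=0$ and an independent covariate with a fixed law.

By the same hazard construction, the result is an observation from a model of $\mathcal M_C$ with
$$r(b)=\tau,\qquad \Lambda(q)=\Lambda_P+\pi(\ell-\Lambda_P),\qquad \Lambda(q')=\Lambda(q)+\Delta'.$$
In this model, $\mathbf EU=\Phi(P)=\int v\,dP^{\otimes m}$ for a bounded $v$ that does not depend on $P$. Put $s_1=\Delta/((1-\pi)\eta)\le1$. By (7),
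$$\Phi(P)>0\ \text{ if }\Lambda_P=\eta,\qquad \Phi(P)<0\ \text{ if }\Lambda_P=(1-s_1)\eta .$$
Define
$$M=\sup_{P\in\mathcal P,\ \Lambda_P\le\eta}|\Phi(P)|,\qquad M_\eta=\sup_{P\in\mathcal P,\ \Lambda_P=\eta}|\Phi(P)|.$$
Then $0<M<\infty$.

*Step 2: an upper bound on $M_\eta$.* Let $\Lambda_P=\eta$, and obtain $P^s$ from $P$ by changing the label $1$ to $0$ with probability $s$. This leaves $r_P$ unchanged, so $\Lambda_{P^s}=(1-s)\eta$. The function $s\mapsto\Phi(P^s)$ is a polynomial of degree at most $m$. It is bounded by $M$ on $[0,1]$ and changes sign on $[0,s_1]$. By Lemma 9.2(i),
$$M_\eta\le\frac{2m^2\Delta}{\chi\eta}\,M.\tag{10}$$

*Step 3: a lower bound on $M_\eta$.* Take $P_1\in\mathcal P$ with $\Lambda_{P_1}\le\eta$, and let $(F_1,G_1)$ be its pair in (9). Put
$$\sigma_1=\overline F_1(q),\qquad \kappa_1=\overline G_1(q),\qquad \kappa=\tau_1e^\eta .$$
Then $\sigma_1\ge e^{-\eta}$, $\sigma_1\kappa_1=\tau_1$ and $\tau\le\kappa\le\tau e^{2\eta}$.

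Let $\mu_1,\nu,\mu_2$ be atomless probability measures on three disjoint compact intervals. Place these intervals, in this order, after the times charged by $P_1$ and before $q$. On $(0,q)$ define
$$dF=dF_1+(\sigma_1-e^{-\eta})\,d\nu,\qquad dG_w=(1-w)(dG_1+\kappa_1d\mu_1)+(w-\kappa)\,d\mu_2 .$$
Let $P^{(w)}$ be given by (9) for $(F,G_w)$. It is a signed measure that is affine in $w\in\mathbb R$.

We have $\overline F(q)=e^{-\eta}$ and $\overline G_w(q)=\kappa$. For $w\in[\kappa,1]$, the measure $P^{(w)}$ therefore belongs to $\mathcal P$, and $\Lambda_{P^{(w)}}=\eta$. Lemma 9.2(ii) gives $|\Phi(P^{(0)})|\le B_mM_\eta$.

On the support of $\nu$ we have $\overline G_w=w$. At $w=0$, the added lifetime mass thus produces no observation. Regarding $\mu_1$ and $\mu_2$ as measures with label $0$, we get
$$P^{(0)}=P_1+\sigma_1\kappa_1\mu_1-e^{-\eta}\kappa\mu_2=P_1+\tau_1(\mu_1-\mu_2).$$

It remains to choose $\mu_1$ and $\mu_2$. Take disjoint compact intervals $J_1<J_2<\cdots$ after the times charged by $P_1$ and before $q$. Apply Lemma 9.3 with $e_i$ uniform on $J_i\times\{0\}$, and put $\nu$ in the gap between the two resulting groups of intervals. Then $\Phi(P^{(0)})$ is as close to $\Phi(P_1)$ as we wish. Hence
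$$M\le B_mM_\eta.\tag{11}$$
Combining (10) and (11), and dividing by $M$, proves the lemma. ∎

**Lemma 9.5.** *Under (6), if a statistic $U$ separates on $\mathcal M_T$, then $\Delta\ge\eta/(2e\,m^2B_m)$.*

*Proof.* Fix the law of $X$ and a point $q_0\in(0,q)$. Fix also an atomless law $F^*$ on $(q_0,\infty)$ whose cumulative hazard is $\lambda_0-\eta$ at $q$, and $\lambda_0-\eta+\Delta'$ at both $q'$ and $b$. Put $\kappa=\tau e^\eta$. Let $\mathcal K$ be the set of pairs $(F,L)$ such that:

- $F=F^\circ+\sigma F^*$, where $\sigma\in[e^{-\eta},1]$ and $F^\circ$ is an atomless measure of mass $1-\sigma$ on $(0,q_0)$;
- $L$ is atomless with compact support in $(0,q_0)$, and $L(a_F)\ge\kappa$, where $a_F$ is the lower endpoint of $F$.

These models belong to $\mathcal M_T$. Indeed $r\ge L\overline F$, which is at least $\kappa e^{-\eta}=\tau$ on $[a_F,q_0]$ and at least $e^{-\lambda-\Delta}\ge\tau$ on $[q_0,b]$.

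Average $U$ over the covariates and put
$$\Phi(F,L)=\theta^m\,\mathbf EU=\int U\prod_{i=1}^m\mathbf 1_{\{t_i\le y_i\}}\,dL(t_i)\,dF(y_i).$$
This is a homogeneous polynomial of degree $m$ in each of $F$ and $L$. By (7), it is positive when $\sigma=e^{-\eta}$ and negative when $\sigma=e^{\Delta-\eta}$. Let $M$ be the supremum of $|\Phi|$ on $\mathcal K$, and $M_\eta$ its supremum on the part where $\sigma=e^{-\eta}$. Again $0<M<\infty$.

If $\sigma=e^{-\eta}$, the segment $((1-s)F+sF^*,L)$, $0\le s\le1$, stays in $\mathcal K$. Along it, $\Phi$ vanishes at some $s\le(e^\Delta-1)/(e^\eta-1)\le\Delta/\eta$. Lemma 9.2(i) gives
$$M_\eta\le2m^2\Delta M/\eta.$$

Next, take any $(F_1,L_1)\in\mathcal K$ with parameter $\sigma_1$, and put $\beta=e^{-\eta}/\sigma_1\in[e^{-\eta},1]$. Choose atomless laws $\mu$ and $\nu$ on disjoint compact intervals lying, in this order, strictly between $0$ and the support of $L_1$. Set
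$$F=(1-\beta)\nu+\beta F_1,\qquad L_w=w\mu+(1-w)L_1 .$$
For $w\in[\kappa,1]$, this pair lies in $\mathcal K$ and has $\sigma=e^{-\eta}$. At $w=0$, every lifetime drawn from $\nu$ is truncated, so $\Phi$ takes the value $\beta^m\Phi(F_1,L_1)$. Since $\beta^m\ge e^{-1}$, Lemma 9.2(ii) gives
$$M\le eB_mM_\eta.$$
The two inequalities prove the lemma. ∎
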